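# The Limit of Quantization in Federated Learning: Optimal Rényi Privacy after Gaussian Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** Clients in private Federated Learning (FL) often add Gaussian noise to their updates and then quantize them. Kang et al. showed that quantization lowers the Rényi Differential Privacy (RDP) budget, but it also lowers utility. This paper determines the smallest budget that any quantizer can reach at a given utility. We obtain an explicit formula, valid at every Rényi order, that is asymptotically exact as the dimension and the budget grow. One vector quantizer attains it at all orders simultaneously, at the least possible bit rate. Below a critical order, the best quantizer improves on simply adding more Gaussian noise by a factor of exactly four when a client is replaced, and not at all when a client is removed. For bounded budgets, we prove a finite-dimensional RDP lower bound and a sharp lower bound for approximate privacy.

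## I. Introduction

FL keeps training data on the clients, but the uploaded updates are both revealing and expensive to transmit. A common remedy is to clip each update, add Gaussian noise, and quantize the result. Kang et al. [1] analyzed this pipeline under RDP [2] for a scalar stochastic quantizer. They computed that fewer levels give a smaller budget at order one, and proved that the budget is finite at order infinity. Related gains are known for bounded outputs [3], sign compression [4], and randomized post-processing that produces pure Differential Privacy (DP) [5].

Each of these works studies particular maps. Moreover, the experiments in [1] show that coarser quantization costs accuracy, and a client willing to lose accuracy could instead add more noise. To learn how far the benefit of quantization extends, we must fix the utility and optimize over all quantizers.

Existing lower bounds do not settle this problem. Nikolov and Tang [6] compare unbiased mechanisms with Gaussian noise without identifying sharp constants. Wei et al. [7] obtain sharp constants, but for additive noise only. The bounds for general local randomizers [8], [9] are met by PrivUnit [10] under pure DP, so for budgets above one they cannot grow with the Rényi order. PrivUnit, however, sees the clean update, whereas a quantizer sees only the noisy one.

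In this paper, we solve the problem in high dimension. Let $d$ be the dimension and $r$ the ratio of the clipping radius to the noise standard deviation. We assume $r^2=o(d)$, which says that the noise vector is much longer than the update. Among quantizers that keep a fraction $q$ of the signal-to-noise ratio, the least budget of order $\alpha$ is asymptotic to

$$F_\alpha(q)=\sup_{0\le t<1}\Big\{r\sqrt{qd}\;t-\frac{r^2t^2}{2}+\frac d{2\alpha}\log(1-t^2)\Big\},\tag{1}$$

whenever this quantity diverges. Up to a factor of three, it equals $\min\{\alpha r^2q/2,\ r\sqrt{qd},\ qd/2\}$. General local randomizers need only a budget of order $r^2q$ at the same utility, so (1) exceeds the bounds known for them by an unbounded factor.

Our quantizer is assembled from known parts. It is a truncated likelihood encoder [11], of the kind used to compress private mechanisms in [12]–[14], mixed with a uniform output as in [5]. The contributions are the formula (1), the lower bound for arbitrary quantizers, and the matching analysis at all orders.

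## II. System Model and Preliminary

This section defines the quantizers, their utility and their budgets, and collects facts about the sphere. Logarithms are natural and $d\ge2$.

### A. Federated Learning with General Quantization

As in [1], a client clips its update to norm $C_q/2$ and adds $N(0,\sigma^2I)$. After division by $\sigma$, the noisy update is

$$Z=rx+N,\qquad \|x\|\le1,\quad N\sim N(0,I),\quad r=\frac{C_q}{2\sigma}.$$

A *quantizer* $Q$ is any randomized map from $Z$ to an output $Y$, which includes any public randomness. This covers the quantizer of [1] with any number of levels, as well as rotations, sparsification and vector quantization. We write $P_x$ for the law of $Y$.

**Definition 1 (Efficiency).** Let $x=U$ be uniform on the unit sphere, and put $M=\mathbb E[U\mid Y]$ and $\rho=\mathbb E\|M\|^2$. The efficiency of $Q$ is $q(Q)=d\rho/r^2$.

Thus $1-\rho$ is the least mean squared error with which the server can estimate $U$. Every decoder $f$ satisfies

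$$\mathbb E\langle U,f(Y)\rangle\le\big(\rho\,\mathbb E\|f(Y)\|^2\big)^{1/2}.\tag{2}$$

In particular, an unbiased decoder with mean squared error at most $V$ forces $\rho\ge1/(1+V)$, so our lower bounds also apply to unbiased schemes.

### B. Rényi Differential Privacy

For $1<\alpha<\infty$, let $D_\alpha(P\|P')=\frac1{\alpha-1}\log\mathbb E_{P'}(dP/dP')^\alpha$. Let $D_1$ be the Kullback–Leibler divergence and $D_\infty=\lim_{\alpha\to\infty}D_\alpha$. These divergences are nondecreasing in $\alpha$.

**Definition 2 (Budgets).** The replacement budget is $\epsilon_\alpha(Q)=\sup_{x,x'}D_\alpha(P_x\|P_{x'})$, with the supremum over the unit ball. The removal budget $\epsilon^0_\alpha(Q)\le\epsilon_\alpha(Q)$ restricts the supremum to pairs in which one update is zero.

The unquantized mechanism has efficiency $1+O(r^2/d)$, by (2) with $f=Z$ and by (3) below. Our baseline, called *extra noise*, raises the noise variance to $\sigma^2/q$. It has efficiency $q(1+O(r^2/d))$, removal budget $\alpha r^2q/2$, and replacement budget $2\alpha r^2q$.

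### C. The Uniform Law on the Sphere

Define $\Psi$, $h$ and $\psi$ by

$$\Psi(w)=\log\mathbb E e^{\langle w,U\rangle}=h(\|w\|^2)=\psi(\|w\|).$$

Let $\psi^*(t)=\sup_{b\ge0}\{bt-\psi(b)\}$ and $J(t)=-\frac d2\log(1-t^2)$. The product formula for Bessel functions [15, §15.41] states that

$$e^{h(s)}=\prod_{j\ge1}(1+a_js),$$

where $a_1>a_2>\dots$ are the inverse squares of the positive zeros of the Bessel function of order $d/2-1$. The next lemma is classical; part (c) is a form of Amos's bounds [16].

**Lemma 1.**

(a) On $[0,\infty)$, $h'$ is positive, decreasing and convex, with $h'(0)=\frac1{2d}$ and $|h''|\le\frac1{2d^3}$.

(b) $\frac1d\big(1-3\|w\|^2/d^2\big)I\preceq\nabla^2\Psi(w)\preceq\frac1dI$.

(c) $\psi'$ is an increasing bijection from $[0,\infty)$ to $[0,1)$. If $t=\psi'(b)$, then

$$(d-1)t\le b(1-t^2)\le dt,\qquad \tfrac{d-1}dJ(t)\le\psi^*(t)\le J(t).$$

*Proof.* The moments of $U_1$ give $e^{h(s)}=1+\frac s{2d}+\frac{s^2}{8d(d+2)}+\cdots$. Hence $\sum a_j=\frac1{2d}$ and $\sum a_j^2=\frac1{2d^2(d+2)}$. Part (a) follows from $h'(s)=\sum a_j/(1+a_js)$, and (b) from $\nabla^2\Psi=2h'I+4h''ww^\top$.

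The first claim of (c) holds because $\psi$ is the log moment generating function of a centered variable with support $[-1,1]$. Since $\|U\|=1$, the function $e^\Psi$ equals its Laplacian, so $1-t^2=\psi''(b)+(d-1)t/b$. Also $0\le\psi''(b)\le2h'(b^2)=t/b$. This gives the first pair of inequalities. Integrating $(\psi^*)'(t)=b$ gives the second. ∎

Take $x=U$ and put $W=rZ$. Given $(Z,Y)$, the vector $U$ has density $e^{\langle W,u\rangle-\Psi(W)}$ relative to the uniform law. Therefore

$$\mathbb E[e^{\langle v,U\rangle}\mid Z,Y]=e^{\Psi(W+v)-\Psi(W)},\qquad \mathbb E[U\mid Z,Y]=\nabla\Psi(W)=2h'(\|W\|^2)W,\tag{3}$$

and $\|\nabla\Psi(W)\|\le\|W\|/d$. By Gaussian concentration, the event

$$\mathcal E=\big\{\,\big|\|Z\|-\sqrt d\big|\le r+d^{1/4}\big\}$$

fails with probability $e^{-\Omega(\sqrt d)}$.

## III. Algorithm and Theoretical Analysis

### A. A Vector Quantizer for the Noisy Update

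Fix a small $\eta>0$ and set

$$\gamma=(1+4\eta)\sqrt q<1,\qquad n=\lceil e^{(1+2\eta)J(\gamma)}\rceil.$$

Let $K_0(z,g)$ be the density of $N(\gamma z,(1-\gamma^2)I)$ relative to $N(0,I)$, evaluated at $g$. It is symmetric in $z$ and $g$. Let $K(z,g)=K_0(z,g)$ if

$$\big|\langle z,g/\|g\|\rangle-\gamma\sqrt d\big|\le\eta\gamma\sqrt d\quad\text{and}\quad K_0(z,g)\le e^{(1+\eta)J(\gamma)},\tag{4}$$

and let $K(z,g)=0$ otherwise.

**Algorithm 1 (Truncated likelihood quantizer).**

1. Draw public independent codewords $g_1,\dots,g_n\sim N(0,I)$.
2. The client sends index $j$ with probability
$$\frac\eta n+\frac{(1-2\eta)K(Z,g_j)}{\max\{n,\sum_iK(Z,g_i)\}}.$$
3. With the remaining probability, which is at least $\eta$, it sends $\bot$.
4. The server decodes $j$ as $g_j/\|g_j\|$ and $\bot$ as $0$.

### B. The Optimal Privacy Budget

Put $\Lambda=r\sqrt{qd}$ and $\varphi(t)=r^2t^2/2+J(t)/\alpha$, with $1/\infty=0$. Then $F_\alpha(q)=\sup_t\{\Lambda t-\varphi(t)\}$. The power series of $J$ shows that

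$$\varphi(st)\le s^2\varphi(t)\qquad(0\le s\le1).\tag{5}$$

Consequently, multiplying $\Lambda$ by $c\ge1$ multiplies $F_\alpha$ by at most $c^2$.

**Lemma 2.** Let $A_1=\alpha r^2q/2$, $A_2=r\sqrt{qd}$, $A_3=qd/2$, and $A=\min_iA_i$. Then $A/3\le F_\alpha(q)\le A$. If one $A_i$ is negligible compared with the other two, then $F_\alpha(q)\sim A_i$.

*Proof.* For the upper bounds, use $J(t)\ge dt^2/2$ and drop terms from $\varphi$. Since $J(t)\le dt^2/(2(1-t^2))$, the substitution $y=\Lambda t$ gives

$$F_\alpha(q)\ge y-\frac{y^2}{4A_3}-\frac{y^2}{4A_1(1-y^2/A_2^2)}\qquad(0\le y<A_2).$$

Take $y=A/2$ for the general bound. For the three limits, take respectively $y=2A_1$, let $y/A_2\uparrow1$ slowly, or take $y=2A_3$. ∎

**Theorem 1.** Let $d\to\infty$, and let $r$, $q$ and $\alpha\in[1,\infty]$ depend on $d$. Suppose that $r^2=o(d)$, $\limsup q<1$, and $F_\alpha(q)\to\infty$. Then

$$\inf_{Q:\,q(Q)\ge q}\epsilon_\alpha(Q)=(1+o(1))F_\alpha(q),$$

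and the same holds for $\epsilon^0_\alpha$.

The formula changes behavior at the order

$$\alpha_c=\min\{2\sqrt{d/q}\,/r,\ d/r^2\}.$$

For $\alpha=o(\alpha_c)$, the optimum is asymptotic to $\alpha r^2q/2$. This equals the removal budget of extra noise and one quarter of its replacement budget. Beyond $\alpha_c$, the optimum levels off at

$$F_\infty(q)=\begin{cases}r\sqrt{qd}-r^2/2,&qd\ge r^2,\\ qd/2,&qd\le r^2.\end{cases}$$

The next two subsections prove the two halves of Theorem 1.

### C. Lower Bounds for Every Quantizer

We begin with a standard consequence of Hölder's inequality (compare [2]).

**Lemma 3.** Let $1<\alpha\le\infty$ and $\lambda=1-1/\alpha$. For every bounded vector $v=v(Y)$,

$$\mathbb E\exp\big(\lambda\langle v,U\rangle-\lambda\Psi(v)\big)\le e^{\lambda\epsilon^0_\alpha}.$$

*Proof.* Let $f_u(y)=e^{\langle v(y),u\rangle-\Psi(v(y))}$. Hölder's inequality gives $\mathbb E_{P_u}f_u^\lambda\le e^{\lambda\epsilon_\alpha^0}(\mathbb E_{P_0}f_u)^\lambda$. Average over $u$, using the concavity of $s^\lambda$ and the identity $\mathbb E_Uf_U(y)=1$. ∎

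This gives a bound in finite dimension with no additive loss.

**Theorem 2.** If $1\le\alpha<\infty$, $r^2\le d/10$ and $\rho\ge e^{-d/10}$, then

$$\epsilon^0_\alpha(Q)\ge\frac{\alpha r^2q(Q)}2\Big(1-\frac{6\alpha^2(\alpha-1)r^2}d\Big).$$

*Proof.* Take $v=\alpha dM$. We have $\Psi(v)\le\|v\|^2/(2d)$ and $\mathbb E\langle\nabla\Psi(W),M\rangle=\rho$. For $\alpha=1$, the Donsker–Varadhan inequality applied to $\log f_u$ and averaged over $u$ gives $\epsilon_1^0\ge\mathbb E[\langle v,U\rangle-\Psi(v)]\ge d\rho/2$.

For $\alpha>1$, Lemma 3, (3) and Jensen's inequality give

$$\lambda\epsilon_\alpha^0\ge\mathbb E[\Psi(W+\lambda v)-\Psi(W)-\lambda\Psi(v)].$$

Expanding at $W$ with Lemma 1(b), we obtain

$$\epsilon^0_\alpha\ge\frac{\alpha d\rho}2-\frac{3\alpha(\alpha-1)d}2\,\mathbb E\Big[\|M\|^2\Big(\frac{\|W\|}d+(\alpha-1)\|M\|\Big)^2\Big].\tag{6}$$

By (3), $\|M\|^2\le\mathbb E[\|W\|^2\mid Y]/d^2$, so $\mathbb E\|M\|^4\le\mathbb E[\|M\|^2\|W\|^2]/d^2$. Minkowski's inequality then bounds the expectation in (6) by $\alpha^2r^2d^{-2}\,\mathbb E[\|M\|^2\|Z\|^2]$.

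The weight $\omega=\|M\|^2/\rho$ has mean one and is at most $1/\rho$. By Jensen's inequality,

$$\exp\big(\mathbb E[\omega\|Z\|^2]/4\big)\le\rho^{-1}\mathbb Ee^{\|Z\|^2/4}=\rho^{-1}2^{d/2}e^{r^2/2}\le e^{d/2}.$$

Thus $\mathbb E[\|M\|^2\|Z\|^2]\le2d\rho$. Substitute this in (6) and use $d\rho=r^2q(Q)$. ∎

At large orders this expansion is too weak. A quantizer may merge very different values of $Z$, and we must show that this cannot help it. The next lemma bounds the posterior moment generating function below by a convex function of the posterior mean, so that Jensen's inequality applies to any merging.

**Lemma 4.** For $s_-\ge0$ there is a convex nondecreasing function $\Gamma$ on $\mathbb R$ with

$$\log\Gamma(\zeta)=h\big(s_-+\zeta/h'(s_-)\big)-h(s_-)\qquad(\zeta\ge0),$$

such that, whenever $s_-\le\|w\|^2\le s_+$ and $v\in\mathbb R^d$,

$$e^{\Psi(w+v)-\Psi(w)}\ge\Gamma\big(\langle v,\nabla\Psi(w)\rangle+h'(s_+)\|v\|^2\big).$$

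*Proof.* The numbers $p_j(s)=a_j/((1+a_js)h'(s))$ decrease in $j$ and sum to one. Write $s=\|w\|^2$, $p_j=p_j(s)$ and $p_j^-=p_j(s_-)$. Define

$$\Gamma(\zeta)=\prod_j(1+p_j^-\zeta)_+.$$

Each factor is nonnegative, nondecreasing and convex, so the product is too. The product formula gives the stated expression for $\zeta\ge0$. It also gives

$$e^{\Psi(w+v)-\Psi(w)}=\prod_j(1+p_j\zeta),\qquad \zeta=\langle v,\nabla\Psi(w)\rangle+h'(s)\|v\|^2,$$

with every factor positive. As $h'(s)\ge h'(s_+)$, it suffices to show that this product is at least $\Gamma(\zeta)$.

We may assume $\Gamma(\zeta)>0$. Concavity of the logarithm gives

$$\sum_j\log\frac{1+p_j\zeta}{1+p_j^-\zeta}\ge\sum_j(p_j-p_j^-)c_j,\qquad c_j=\frac\zeta{1+p_j\zeta}.$$

The sequence $c_j$ is bounded and nondecreasing. The ratio $p_j/p_j^-$ is proportional to $(1+a_js_-)/(1+a_js)$, which is nondecreasing in $j$. Hence $p_j-p_j^-$ is nonpositive before some index $j_0$ and nonnegative from $j_0$ on. These differences sum to zero, so the right side equals $\sum_j(p_j-p_j^-)(c_j-c_{j_0})\ge0$. ∎

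*Proof of the lower bound in Theorem 1.* Let $q(Q)\ge q$. Since $d\sqrt\rho\ge\Lambda\ge F_\alpha(q)\to\infty$, we may assume $\rho\ge d^{-2}$. By passing to subsequences, we may assume that $\alpha$ is bounded or tends to infinity. The bounded case follows from Theorem 2 and Lemma 2. We therefore let $\alpha\to\infty$, allowing $\alpha=\infty$.

*Step 1: conditioning.* Let $\tilde{\mathbb E}$ denote expectation given $\mathcal E$. Since $\mathcal E$ depends only on $Z$, (3) still holds. On $\mathcal E$ we have $s_-\le\|W\|^2\le s_+$ with deterministic $s_\pm=(1+o(1))r^2d$.

Write $\tilde{\mathbb E}[U\mid Y]=m\theta$, where $m\ge0$ and $\|\theta\|=1$. Then $m\le\sqrt{s_+}/d=o(1)$. Splitting $\rho=\mathbb E\langle U,M\rangle$ over $\mathcal E$ and its complement, and applying Cauchy–Schwarz, gives $\sqrt\rho\le(\tilde{\mathbb E}m^2)^{1/2}+\Pr(\mathcal E^c)^{1/2}$. Hence

$$d\,(\tilde{\mathbb E}m^2)^{1/2}\ge(1-o(1))\Lambda.\tag{7}$$

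*Step 2: the posterior moment.* Fix $\eta\in(0,1)$ and let $0<t\le1-\eta$, where $t$ may depend on $d$. Choose $b$ with $\psi'(b)=t$, and put $\beta=\lambda b$. Lemma 1(c) gives

$$b\le dt/\eta,\qquad h'(b^2)=\frac t{2b}\ge\frac{1-t^2}{2d}\ge\frac\eta{2d}.\tag{8}$$

By Lemma 1(a), $\kappa=h'(s_+)/h'(s_-)$ satisfies $0\le1-\kappa=o(r^2/d)$. Apply Lemma 4 with $v=\beta\theta$, and then Jensen's inequality given $Y$. Since $1/h'(s_-)\ge2d$,

$$\log\tilde{\mathbb E}[e^{\beta\langle\theta,U\rangle}\mid Y]\ge h(s_-+\kappa\beta^2+2d\beta m)-h(s_-).\tag{9}$$

We bound the right side by four estimates, each uniform in $Y$.

- The first argument of $h$ in (9) is at most $b^2+o(d^2)$. By Lemma 1(a) and (8), $h'\ge(1-o(1))t/(2b)$ up to that point. Removing the term $2d\beta m$ therefore lowers $h$ by at least $(1-o(1))dtm$.
- Since $h'\le1/(2d)$ and $\beta\le dt/\eta$, we have $h(s_-+\kappa\beta^2)\ge h(s_-+\beta^2)-o(r^2t^2)$.
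- Convexity and monotonicity of $h'$, together with (8), give
$$h(s_-+\beta^2)-h(s_-)-\psi(\beta)=\int_0^{s_-}[h'(s+\beta^2)-h'(s)]\,ds\ge s_-[h'(b^2)-h'(0)]\ge-\frac{s_-t^2}{2d}.$$
- Convexity of $\psi$ and Lemma 1(c) give
$$\psi(\beta)\ge\psi(b)-bt/\alpha=\lambda\psi(b)-\psi^*(t)/\alpha\ge\lambda\psi(b)-J(t)/\alpha.$$

Together these show that

$$\log\tilde{\mathbb E}\big[e^{\lambda\langle b\theta,U\rangle-\lambda\psi(b)}\mid Y\big]\ge(1-o(1))dtm-(1+o(1))\varphi(t).$$

*Step 3: averaging over outputs.* For $c\ge0$, convexity of $s\mapsto\cosh(c\sqrt s)$ gives $\tilde{\mathbb E}e^{cm}\ge\frac12\exp\big(c(\tilde{\mathbb E}m^2)^{1/2}\big)$. Apply Lemma 3 with $v=b\theta$ and restrict its expectation to $\mathcal E$. With (7), this yields

$$\epsilon_\alpha^0\ge(1-o(1))\Lambda t-(1+o(1))\varphi(t)-1.$$

Choose $t_*$ with $\Lambda t_*-\varphi(t_*)\ge F_\alpha(q)-1$, and set $t=(1-\eta)t_*$. By (5), $\epsilon_\alpha^0\ge(1-\eta-o(1))F_\alpha(q)$. Finally let $\eta\downarrow0$. ∎

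### D. Privacy and Utility of Algorithm 1

**Theorem 3.** Suppose that $r^2=o(d)$, $qd\to\infty$ and $\limsup q<1$. For every sufficiently small fixed $\eta$ and all large $d$, Algorithm 1 has efficiency at least $q$ and sends $(1+O(\eta))\frac d2\log\frac1{1-q}$ nats. Moreover, for all $\alpha\in[1,\infty]$,

$$\epsilon_\alpha\le(1+O(\sqrt\eta))F_\alpha(q)+O(1/\sqrt\eta).$$

The implied constants depend only on $\limsup q$.

*Proof.* The message has $n+1$ values, which gives the rate.

*Efficiency.* Let $Z=rU+N$ and $G=\gamma Z+\sqrt{1-\gamma^2}N'$, where $N'$ is an independent standard Gaussian. In probability, $\|Z\|^2$ and $\|N'\|^2$ are $(1+o(1))d$, and $\langle Z,N'\rangle=o(\gamma d)$. Hence, in probability, $\langle Z,G/\|G\|\rangle=(1+o(1))\gamma\sqrt d$ and

$$\log K_0(Z,G)=J(\gamma)+\tfrac12(\|G\|^2-\|N'\|^2)=J(\gamma)+o(\gamma^2d).$$

As $J(\gamma)\ge\gamma^2d/2$, the pair $(Z,G)$ satisfies (4) with probability tending to one.

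Put $S=\frac1n\sum_iK(Z,g_i)$. Its conditional mean given $Z$ is the conditional probability that $(Z,G)$ satisfies (4). Its conditional variance is at most $e^{(1+\eta)J(\gamma)}/n\to0$. Thus $S\to1$ in probability.

Let $f$ be the decoder, so $\|f\|\le1$. The term $\eta/n$ contributes nothing to $\mathbb E\langle U,f\rangle$. By (2), (3) and (4),

$$\sqrt\rho\ge(1-2\eta)(1-\eta)\gamma\sqrt d\;\mathbb E\big[2rh'(\|W\|^2)\min\{S,1\}\big]\ge(1-3\eta-o(1))\frac{\gamma r}{\sqrt d}.$$

For $\eta<1/12$ and large $d$, the efficiency is therefore at least $q$.

*Privacy.* Let $1<\alpha<\infty$ and $L(g)=\mathbb EK(rx+N,g)$. Given the codebook, index $j$ has probability at most $(\eta+L(g_j))/n$ under $x$, and at least $\eta/n$ under $x'$. Including the symbol $\bot$, we get

$$e^{(\alpha-1)D_\alpha(P_x\|P_{x'})}\le\eta^{1-\alpha}\big(1+\|\eta+L\|_\alpha^\alpha\big)\le\eta^{1-\alpha}(2+\|L\|_\alpha)^\alpha,\tag{10}$$

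where the norms are taken under $g\sim N(0,I)$.

Write $x=\xi e$ with $0\le\xi\le1$ and $\|e\|=1$. Put $T=\langle e,g/\|g\|\rangle$ and $\Lambda'=(1+\eta)\gamma r\sqrt d$. A Gaussian change of measure gives

$$L(g)=\mathbb E\big[K(N,g)e^{r\langle x,N\rangle-r^2\xi^2/2}\big].$$

By (4), the component of $N$ along $g$ contributes at most $\Lambda'\xi|T|$ to the exponent. After using this bound, replace $K$ by $K_0$. Under the weight $K_0(\cdot,g)$, the component orthogonal to $g$ is a centered Gaussian with variance $1-\gamma^2$ in each direction. Integrating it out gives

$$L(g)\le e^{\ell(|T|)},\qquad\ell(t)=\Lambda'\xi t-\frac{r^2\xi^2}2\big(\gamma^2+(1-\gamma^2)t^2\big).$$

Let $B$ be the maximum of $\ell(t)-\frac{d-1}{d\alpha}J(t)$ on $(-1,1)$, attained at $t_0\ge0$. Put $b=\alpha\ell'(t_0)=\frac{d-1}dJ'(t_0)$. Lemma 1(c) gives $\psi(b)\le bt_0-\frac{d-1}dJ(t_0)$. Since $\ell$ is concave and $T$ has the law of $U_1$,

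$$\mathbb EL^\alpha\le2\,\mathbb Ee^{\alpha\ell(T)}\le2e^{\alpha\ell(t_0)-bt_0+\psi(b)}\le2e^{\alpha B}.$$

With (10), this yields

$$D_\alpha(P_x\|P_{x'})\le\log\frac1\eta+\frac\alpha{\alpha-1}(B_++\log4).$$

We distinguish three ranges of $\alpha$.

- Let $\alpha\ge1/\eta$. Using $\gamma^2+(1-\gamma^2)t^2\ge t^2$ and $J(t)\ge J(\xi t)$, we get $B\le\sup_t\{\Lambda't-\frac{d-1}d\varphi(t)\}$. By (5), this is at most $(1+O(\eta))F_\alpha(q)$. The case $\alpha=\infty$ follows by taking the limit.
- Let $1+\sqrt\eta\le\alpha\le1/\eta$. Using $J(t)\ge dt^2/2$, we get
$$B\le\xi^2\Big(\frac{\alpha\Lambda'^2}{2(d-1)}-\frac{r^2\gamma^2}2\Big)\le\frac{r^2\gamma^2}2(\alpha-1+3\eta\alpha).$$
Thus $\frac\alpha{\alpha-1}B_+\le(1+O(\sqrt\eta))A_1$. By Lemma 2, $A_1\sim F_\alpha(q)$ uniformly for $1\le\alpha\le1/\eta$.
- For $\alpha<1+\sqrt\eta$, use $D_\alpha\le D_{1+\sqrt\eta}$ and the previous range. ∎

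Under the hypotheses of Theorem 1, we have $qd\ge2F_\alpha(q)\to\infty$. Applying Theorem 3 and letting $\eta\downarrow0$ completes the proof of Theorem 1.

**Remark 1 (The rate is optimal).** This is a spherical version of the converse for noisy source coding [17]. Suppose a quantizer with efficiency at least $q$ has $n'$ possible messages, apart from public randomness. The direction $\Theta=Z/\|Z\|$ is uniform and independent of $\|Z\|$. Put $\nu=\|\mathbb E[\Theta\mid Y,\|Z\|]\|$. The Donsker–Varadhan inequality, Lemma 1(c) and Jensen's inequality give

$$\log n'\ge I(\Theta;Y\mid\|Z\|)\ge\mathbb E\psi^*(\nu)\ge\tfrac{d-1}dJ\big(\sqrt{\mathbb E\nu^2}\big).$$

By (3), $q\le\mathbb E[\nu^2\|Z\|^2]/d\le(1+o(1))\mathbb E\nu^2+e^{-\Omega(\sqrt d)}$. Under the hypotheses of Theorem 3, it follows that $\log n'\ge(1-o(1))\frac d2\log\frac1{1-q}$. Optimal privacy therefore costs no extra communication to first order.

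**Remark 2 (Theorem 1 needs no public randomness).** The client can keep the codebook private and send an unbiased stochastic rounding of the decoded vector, on a grid of spacing $\eta/\sqrt d$. No budget increases. The correlation with $U$ is unchanged and the norm is at most $1+\eta$, so (2) gives efficiency at least $q/(1+\eta)^2$.

### E. Approximate Differential Privacy

Under removal, extra noise is also optimal at a fixed $\epsilon$. The exact DP curve of a Gaussian shift by $\mu$ standard deviations is [18]

$$\delta_G(\mu)=\Phi(\mu/2-\epsilon/\mu)-e^\epsilon\Phi(-\mu/2-\epsilon/\mu),$$

where $\Phi$ is the standard normal distribution function. Our proof uses a conditional normal approximation followed by convexity, as [7] does for additive noise.

**Theorem 4.** Fix $r>0$, $q\in(0,1)$ and $\epsilon\ge r\sqrt{1+r^2/4}$. Suppose that quantizers in dimensions $d\to\infty$ have efficiency at least $q$ and satisfy $P_x(S)\le e^\epsilon P_0(S)+\delta_d$ for all $\|x\|\le1$ and all events $S$. Then

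$$\liminf\delta_d\ge\delta_G(r\sqrt q),$$

which is the value attained by extra noise.

*Proof.* Write $\sqrt d\,M=\mu\theta$ with $\mu\ge0$ and $\|\theta\|=1$. Put $s=\epsilon/\mu+\mu/2$, with $s=\infty$ if $\mu=0$. Then $s\ge\sqrt{2\epsilon}\ge r$. We apply the hypothesis to $S_u=\{\sqrt d\langle\theta,u\rangle>s\}$ and average over $u$.

Let $X=\sqrt d\langle\theta,\nabla\Psi(W)\rangle$, so that $\mathbb E[X\mid Y]=\mu$ and $X\le r\|Z\|/\sqrt d$. By (3) and Lemma 1(b), the log moment generating function of $\sqrt d\langle\theta,U\rangle-X$ given $(Z,Y)$ tends to $y^2/2$ at each $y$, uniformly on $\mathcal E$. Its conditional distribution function therefore tends uniformly to $\Phi$. Hence

$$\mathbb E_UP_U(S_U)=\mathbb E\Phi(X-s)+o(1)\ge\mathbb E\Phi(\mu-s)-o(1).$$

The last step is Jensen's inequality for $\min\{X,r\}$ given $Y$. It uses that $\Phi(\cdot-s)$ is Lipschitz and is convex on $(-\infty,r]$, and that $\mathbb E(X-r)_+\to0$.

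Similarly, $\mathbb E_UP_0(S_U)=\mathbb E_{P_0}\Phi(-s)+o(1)$. The density of $rU+N$ relative to $N(0,I)$ is $e^{\Psi(rz)-r^2/2}$, which tends to one in probability. These two laws therefore merge in total variation, and we may replace $\mathbb E_{P_0}$ by $\mathbb E$. This gives $\delta_d\ge\mathbb E\delta_G(\mu)-o(1)$.

The derivative of $\delta_G$ with respect to $\mu^2$ is $\Phi'(\epsilon/\mu-\mu/2)/(2\mu)$. It is positive, and it increases as long as $\mu^2+\mu^4/4\le\epsilon^2$. Thus $\delta_G$ is convex in $\mu^2$ on $[0,r^2]$. Finally, $\mathbb E\mu^2\ge r^2q$ and $\mu^2\le r^2\mathbb E[\|Z\|^2/d\mid Y]$, so $\mathbb E\min\{\mu^2,r^2\}\ge r^2q-o(1)$. Jensen's inequality finishes the proof. ∎

## IV. Numerical Evaluation of the Privacy Budget

We evaluate Theorem 2 in the setting of [1], which trains ResNet-18 with $C_q=1$. We take $d=1.1\times10^7$ and read their noise parameter $0.03$ as $\sigma$, so $r^2/d\approx2.5\times10^{-5}$. Reading it as a variance only makes the relative gaps smaller. Table I shows the removal budget of one upload at efficiency $q=0.01$. The relative gaps do not depend on $q$.

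**Table I. Removal budgets at equal utility**

| Order $\alpha$ | Extra noise | Lower bound for every quantizer | Possible saving |
|---|---|---|---|
| 2 | 2.778 | 2.776 | below 0.07% |
| 4 | 5.556 | 5.515 | below 0.8% |
| 8 | 11.111 | 10.356 | below 6.9% |

At these orders, no choice of levels, grid or codebook improves much on extra noise. The critical order $\alpha_c$ exceeds $390$ for every $q\le1$.

## V. Conclusions

We determined the asymptotically optimal RDP budget of a quantized Gaussian mechanism at every order and utility, and attained it at the optimal bit rate. Below the critical order, quantization gains nothing over extra noise for removal and a factor of four for replacement.

The results concern one upload, with utility measured by squared error and with $r^2=o(d)$. For bounded replacement budgets at fixed order, Theorem 2 and extra noise determine the optimum only within a factor of four. Algorithm 1 uses an exponentially large codebook, and attaining (1) with an efficient encoder remains open.
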